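# Convex Formulation for Learning from Positive Data and the Unlabeled Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear classification from positive and unlabeled data (*PU classification*). The standard convex formulation removes the bias of this problem by applying a linear loss to the positive samples, which therefore enter only through their mean. We ask what happens if the linear loss is applied to the *unlabeled* samples instead. The bias is again removed, the hinge loss becomes admissible, and the class prior is no longer needed. For any halfspace under any log-concave input distribution in $\mathbb R^d$, with class prior $\pi\le 1/2$, we prove that a single linear program attains error $O(\pi d/n)$ from $n$ positive samples. It needs only the mean of $O(d)$ unlabeled samples, however small $\pi$ and the target error are. This rate is minimax optimal even when the input distribution is known. In contrast, every method that uses the positive samples only through their mean has worst-case error $\Omega(\pi\sqrt{d/n})$. We also extend the analysis to overlapping classes.

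## 1. Introduction

Suppose that we are given examples of one class and an unlabeled sample of the whole population, and wish to find the boundary of the class. The two datasets are often of very different quality:

- When the positive class is *rare*, an unlabeled sample may contain no point near the boundary.
- When the population is *confidential*, only averages of its features may be released.
- When the negative class *drifts*, a fresh unlabeled sample may be small and its class prior unknown.

A widely used method for this problem is the convex formulation of du Plessis et al. (2015). They rewrote the risk of a loss $\ell$ so that unlabeled samples incur $\ell(-z)$ and positive samples incur the composite loss $\ell(z)-\ell(-z)$. They then showed that a convex composite loss must be linear, which excludes the hinge loss. With a linear classifier, their method examines every unlabeled sample and reduces the positive samples to their mean.

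In this paper, we exchange these roles: we examine every positive sample and reduce the unlabeled samples to their mean. The simplest version draws a ray from the positive mean through the unlabeled mean. It outputs the facet through which this ray leaves the convex hull of the positive samples.

Nothing in this procedure penalizes an individual false positive. Our main tool is a dimension-free inequality showing that, under log-concavity, its false positives are nevertheless bounded by a constant multiple of its false negatives. For separable classes and $\pi\le1/2$, we obtain the following worst-case errors.

| Positive data | Unlabeled data | Class prior | Error |
|---|---|---|---|
| mean of $n$ samples | unlimited | known | $\Omega(\pi\sqrt{d/n})$ for every method |
| $n$ samples | unlimited | known | $\Omega(\pi d/n)$ for every method |
| $n$ samples | mean of $O(d)$ samples | unknown | $O(\pi d/n)$ by one linear program |

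To our knowledge, this is the first polynomial-time PU method that attains the optimal rate for general halfspaces under all log-concave distributions.

## 2. Linear loss on positive data

This section fixes the notation and recalls the existing convex method.

**Problem setting:** Let $x\in\mathbb R^d$ have density $p(x)$, let $y\in\{1,-1\}$ be its label, and let $\pi=p(y=1)\in(0,1)$. We write $\mathbb E_1$, $\mathbb E_{-1}$ and $\mathbb E_X$ for expectations over the positive class, the negative class and $p(x)$. We observe $n+n_0$ positive samples and $n'$ unlabeled samples, all independent. A classifier is an affine function $g(x)=w^\top x+b$, which predicts $1$ when $g(x)\ge0$. Its misclassification rate is $J_{0\text{-}1}(g)$.

**Convex risk minimization:** If $\ell$ is convex and $\ell(z)-\ell(-z)=-z$, the $\ell$-risk equals

$$-\pi\,\mathbb E_1[g(X)]+\mathbb E_X[\ell(-g(X))] \tag{1}$$

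(du Plessis et al., 2015; see also Natarajan et al., 2013). This covers the squared, logistic and double hinge losses. The empirical first term is $-\pi$ times the value of $g$ at the positive sample mean.

Du Plessis et al. give the rate $O_p(n^{-1/2}+n'^{-1/2})$ for convergence to the regularized minimizer of Eq. (1). Our concern is the misclassification rate itself, which can decrease faster.

## 3. Linear loss on unlabeled data

We now describe the proposed formulation.

**Formulation:** For a convex loss $\ell$, consider

$$\min_g\ \mathbb E_1[\ell(g(X))]+\mathbb E_X[g(X)]\quad\text{s.t.}\quad \mathbb E_1[g(X)]-\mathbb E_X[g(X)]=1. \tag{2}$$

This problem is convex with no further condition on $\ell$, and $\pi$ does not appear in it.

On the feasible set, the objective equals $\mathbb E_1[\ell(g)+g]-1$. The constraint can be written as

$$(1-\pi)\big(\mathbb E_1[g]-\mathbb E_{-1}[g]\big)=1.$$

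Suppose that $\ell$ is positively homogeneous. Then $g$ solves Eq. (2) if and only if $(1-\pi)g$ solves the same problem with negative data in place of unlabeled data. The positives hidden in the unlabeled data thus change only the scale of the solution.

**Empirical version:** Let $x_1,\dots,x_n$ be the first $n$ positive samples, let $a$ be the mean of the other $n_0$, and let $m$ be the mean of the unlabeled samples. We solve

$$\min_g\ \frac1n\sum_{i=1}^n\ell(g(x_i))+g(m)\quad\text{s.t.}\quad g(a)-g(m)=1. \tag{3}$$

## 4. Loss functions

We consider two losses, each of which makes Eq. (3) a linear program.

**Barrier loss:** Let $\ell(z)=0$ for $z\ge0$ and $\ell(z)=\infty$ otherwise. Eq. (3) becomes

$$\min_g\ g(m)\quad\text{s.t.}\quad g(a)-g(m)=1,\qquad g(x_i)\ge0\quad(i=1,\dots,n). \tag{4}$$

This is the ray procedure of Section 1. Its population version is exact under a weak condition. All proofs are in Appendix A.

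**Theorem 1.** *Suppose that $p$ has a finite mean, that $\{p>0\}$ is open and convex, and that $y=1$ exactly when $h(x)\ge0$, for an affine $h$. Then Eq. (2) with the barrier loss has a unique solution, which is a positive multiple of $h$.*

**Hinge loss:** To allow some positive samples on the wrong side, we use

$$\ell_\nu(z)=\max(0,-z)/\nu,\qquad 0<\nu<1.$$

Placing the kink at $1$, as is customary, would only add $1$ to the solution, so we place it at the decision threshold. At any solution, at most $\nu n$ samples have $g(x_i)<0$. Otherwise, adding a small positive constant to $g$ would lower the objective.

## 5. Discussion

Here we relate the formulation to earlier work and describe its limits.

**Related estimators:** Take the coordinate along $a-m$ as a response and the other coordinates as covariates. Then Eq. (4) is a linear programming estimator of a regression frontier (Smith, 1994; Hall et al., 1998), and the hinge version is a form of quantile regression (Koenker & Bassett, 1978). In those works, the response direction is given. We show that a rough unlabeled mean supplies a suitable direction, and that the resulting frontier is accurate on the unobserved side.

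Linear losses have also been applied to both classes (van Rooyen et al., 2015) and to one class in propensity estimation (Tan, 2020). Bauman & Bauman (2017) gave a linear program that needs no class prior. Like Eq. (1), it uses only the mean of the positives.

**Earlier guarantees:** Without distributional assumptions, error $\varepsilon$ is attainable from $\widetilde O(d/\varepsilon)$ positive and unlabeled samples by non-convex risk minimization (Liu et al., 2002; Mansouri & Ben-David, 2025). Polynomial time is possible with larger samples through statistical queries (Denis, 1998; Blum et al., 1998).

For the related problem of label noise, efficient methods with nearly optimal sample size are known in two settings. Zhang et al. (2020) treat halfspaces through the mean of an isotropic log-concave distribution. Diakonikolas et al. (2023) treat general halfspaces under the Gaussian, using $\widetilde O(d/\varepsilon+d/\max(\pi,\varepsilon)^2)$ samples when $\pi\le1/2$. Both need samples of both observed labels near the boundary.

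From positive data alone, efficient methods are known for Gaussian inputs (see Liu et al., 2026). The general method of Lee et al. (2026) uses samples from a reference distribution and typically takes time $d^{\mathrm{poly}(1/\varepsilon)}$.

**Limits:** Some assumption on $p$ is necessary for our formulation. Let the positives be uniform on the unit disc, and split the negatives equally between small discs centered at $(-2,20)$ and $(-2,-16)$. The classes are separable with a margin, so minimizing Eq. (1) with the double hinge loss classifies them perfectly. Eq. (2) with the barrier loss returns the tangent at $(-1,1)/\sqrt2$ and misclassifies the second negative cluster.

## 6. Theoretical analysis

In this section, the input distribution $\mu$ has a log-concave density, with arbitrary unknown mean and covariance. Fix a halfspace $H=\{h\ge0\}$ with $\alpha=\mu(H)\in(0,1)$. Let $\mu_+$ and $\mu_-$ be $\mu$ conditioned on $H$ and on its complement.

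For an affine function $u$, let $\mathbb E_\pm u$ and $\sigma_\pm(u)$ be its mean and standard deviation under $\mu_\pm$, and let $\sigma(u)$ be its standard deviation under $\mu$. Given $\delta\in(0,1)$, put

$$k=d+\ln(6/\delta).$$

We have not optimized the numerical constants. We begin with the inequality between the two types of error.

**Lemma 2.** *Let $g$ be affine and $G=\{g\ge0\}$. Suppose that $\mu_+(g\le h)\ge\frac14$ and $\mu_-(g\le h)\ge\frac14$. If $\mu(H\setminus G)\le\alpha/5000$, then*

$$\mu(G\setminus H)\le800\,\mu(H\setminus G).$$

Rough estimates of the two means are enough to verify its hypothesis.

**Lemma 3.** *Let $r=(1-\alpha)^2/100$. Suppose that, for every affine $u$,*

$$|u(a)-\mathbb E_+u|\le r\,\sigma_+(u),\qquad |u(m)-\mathbb E_Xu|\le r\,\sigma(u). \tag{5}$$

*Then the following hold.*

*(i) $h(a)>h(m)$.*

*(ii) Every closed halfspace containing $a$ has $\mu_+$-measure at least $\frac14$.*

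*(iii) If $u(a)=u(m)\ge-0.03\min\{\sigma_+(u),\sigma_-(u)\}$, then $\mu_+(u\ge0)\ge\frac14$ and $\mu_-(u\ge0)\ge\frac14$.*

First, consider the barrier loss. Its false negatives are controlled by the counting argument of Clarkson & Shor (1989); see also Campi & Garatti (2008).

**Lemma 4.** *Fix $a\ne m$ and $\varepsilon\in(0,1)$. Draw $x_1,\dots,x_n$ independently from a distribution $Q$ with a density, where $n\ge4d$. Almost surely, Eq. (4) has at most one solution. The probability that it has a solution $\widehat g$ with $Q(\widehat g<0)>\varepsilon$ is at most $3^de^{-\varepsilon n/2}$.*

**Theorem 5.** *There is a universal constant $C$ with the following property. Suppose that $y=1$ exactly when $x\in H$, and that*

$$n\ge Ck,\qquad n_0,\,n'\ge Ck/(1-\pi)^4.$$

*Then, with probability at least $1-\delta$, Eq. (4) has a unique solution $\widehat g$, and*

$$J_{0\text{-}1}(\widehat g)\le2500\,\pi\,\frac{d+\ln(6/\delta)}{n}.$$

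*The same holds if $m$ is replaced by the true mean of $\mu$.*

For $\pi\le1/2$, the required $n'$ is $O(k)$ even as $\pi\to0$. The unlabeled sample then need not contain a single positive point. Moreover, if $\mu$ is known to be centered, we may set $m=0$. Thus, *under an unknown centered log-concave distribution, positive samples alone attain this rate*. We do not know the optimal dependence on $1-\pi$ as $\pi\to1$.

Second, consider the hinge loss, and allow the labels to be arbitrary. Define

$$\rho_+=\Pr(y=1,\ x\notin H),\qquad \rho_-=\Pr(y=-1,\ x\in H),\qquad \rho=\max\{\rho_+,k/n\}.$$

**Lemma 6.** *Let $\rho\le1/e$ and $\|u\|=(\mathbb E_Xu^2)^{1/2}$. With probability at least $1-\delta/3$, every affine $u$ satisfies*

$$\frac1n\sum_{i:\,x_i\notin H}|u(x_i)|\le\frac{30}{\pi}\,\rho\ln(1/\rho)\,\|u\|.$$

**Theorem 7.** *For each $\beta\in(0,\frac12]$ there are $c,C>0$ with the following property. Suppose that $\alpha\in[\beta,1-\beta]$ and*

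$$n_0,\,n'\ge Ck,\qquad \rho+\rho_-\le c,\qquad C\rho\ln(1/\rho)\le\nu\le c.$$

*Then, with probability at least $1-\delta$, Eq. (3) with $\ell_\nu$ has a solution, and every solution $\widehat g$ satisfies the following.*

*(i) $J_{0\text{-}1}(\widehat g)\le C(\nu+\rho_-)$.*

*(ii) If $p(y=1|x)\ge\eta_0>0$ on $H$, then $\mu(\{\widehat g\ge0\}\triangle H)\le C\nu/\eta_0$.*

Let $\mathrm{opt}=\rho_++\rho_-$. With the smallest admissible $\nu$, part (i) gives error

$$O\big(\mathrm{opt}\,\ln(1/\mathrm{opt})+(k/n)\ln(n/k)\big).$$

From fully labeled data, Zheng (2026) avoids the factor $\ln(1/\mathrm{opt})$ with polynomially many samples. Part (ii) shows that, when $\rho_+=0$, the fast rate survives up to a logarithm even if a small constant fraction of the negatives lies inside $H$.

Finally, we turn to lower bounds. The learner may know $p$ and $\pi$, use any amount of unlabeled data, and output any measurable classifier.

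**Theorem 8.** *Let $n\ge d\ge2$, $\pi\le1/2$ and $\mu=\mathcal N(0,I_d)$. Let the positive class be a halfspace of measure $\pi$ with a uniformly random normal vector, and draw $n$ positive samples.*

*(i) A learner that uses the positive samples only through their mean has expected error at least $\frac{\pi}{1440}\sqrt{d/n}$.*

*(ii) Every learner has error greater than $\frac{\pi(d-1)}{240n}$ with probability at least $\frac12$.*

Part (i) applies to Eq. (1) with an affine model, for every loss and every regularizer that does not otherwise depend on the positive samples. Part (ii) extends the counting bound of Long (1995), which corresponds to $\pi=1/2$. It shows that Theorem 5 is optimal in $\pi$, $d$ and $n$ simultaneously.

## 7. Conclusion

Convex PU classification can place its linear loss on either dataset. Placing it on the unlabeled data removes the need for the class prior and admits the hinge loss. For separable log-concave data, this choice attains the minimax rate $\pi d/n$ from the mean of $O(d)$ unlabeled samples, while the opposite choice cannot improve on $\pi\sqrt{d/n}$.

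## A. Proofs

We write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$, and use the following standard facts.

**(F1)** Log-concavity is preserved by affine changes of variables, restriction to convex sets and marginalization. The distribution function of a log-concave density is log-concave.

**(F2)** Let $Z$ be a real log-concave variable with standard deviation $s>0$. Its density is at most $1/s$, and

$$\Pr(Z\ge\mathbb EZ)\ge1/e,\qquad \Pr\big(|Z|>t\sqrt{\mathbb EZ^2}\big)\le e^{1-t}.$$

In particular, $\mathbb EZ\ge-s/10$ implies $\Pr(Z\ge0)\ge1/e-1/10>1/4$. For (F1) and (F2), see Lovász & Vempala (2007, Section 5).

**(F3)** Suppose that all unit projections of a centered random vector in $\mathbb R^d$ have subexponential norm at most $K$. Then the mean of $N\ge k$ independent copies has norm $O(K\sqrt{k/N})$ with probability at least $1-\delta/6$. This is Bernstein's inequality applied to a $\frac12$-net of the sphere with at most $5^d$ points (Vershynin, 2018, Sections 2.8 and 4.2).

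**(F4)** Let $Q_n$ be the empirical measure of $n\ge3k$ samples from $Q$. Each of the following holds with probability at least $1-\delta/6$, simultaneously for all open or closed halfspaces $A$ (Boucheron et al., 2005, Sections 3 and 5.1):

$$|Q(A)-Q_n(A)|=O\big(\sqrt{k/n}\big),\qquad Q(A)\le2Q_n(A)+O\big((k/n)\ln(n/k)\big).$$

### A.1. Proof of Theorem 1

The two class means lie in the convex set $\{p>0\}$, strictly on opposite sides of $\{h=0\}$. The segment between them therefore contains a point $z\in\{p>0\}$ with $h(z)=0$. It also contains the mean of $p$.

Scale $h$ by a positive factor so that it is feasible. Let $g$ be feasible with objective value no larger than that of $h$. By the constraint, $h-g$ is constant on the segment, and by the objective this constant is nonnegative. Hence $g(z)\le0$.

On the other hand, $g\ge0$ on a half-ball centered at $z$ and bounded by $\{h=0\}$. So $g(z)=0$, and $g$ is a nonnegative multiple of $h$. The constraint gives $g=h$. □

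### A.2. Proof of Lemma 2

We first prove two one-dimensional inequalities. We then apply them to every hyperplane met while rotating $\{h=0\}$ onto $\{g=0\}$.

**Step 1.** *Let $\psi\le F$ be integrable log-concave functions on $\mathbb R$. Suppose that $\int\psi\ge\frac15\int F>0$ over each of the half-lines $(-\infty,0)$ and $(0,\infty)$. Then $\psi(0)\ge F(0)/20$.*

Both functions are positive near $0$, and hence continuous there. Normalize $F(0)=1$. Put $\theta=\psi(0)$, assume $\theta<1$, and let $L=\ln(1/\theta)$. By log-concavity, $\psi\le\theta$ on at least one half-line, say the positive one.

Let $T=\sup\{t\ge0:F(t)\ge\theta\}$, so that $0<T<\infty$. Concavity of $\ln F$ gives $F(t)\ge e^{-Lt/T}$ for $0\le t<T$, and $F(t)\le e^{-Lt/T}$ for $t>T$. Therefore

$$\int_0^TF\ge\frac{T(1-\theta)}L\ge\theta T,\qquad B:=\int_T^\infty F\le\frac{\theta T}L.$$

It follows that

$$\frac15\le\frac{\int_0^\infty\psi}{\int_0^\infty F}\le\frac{\theta T+B}{T(1-\theta)/L+B}\le\theta\big(1+\ln(1/\theta)\big),$$

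where the last step uses that the preceding fraction increases with $B$. The right side increases with $\theta$ and is below $\frac15$ at $\theta=\frac1{20}$. This proves Step 1.

**Step 2.** *If $Z$ has a log-concave density and $\theta=\Pr(Z\ge0)>0$, then $\mathbb EZ_-\le2\theta^{-2}\,\mathbb EZ_+$.*

We may assume $\theta<1$. Let $\Phi$ be the distribution function of $Z$. A tangent to $\ln\Phi$ at $0$ gives $\Phi(t)\le(1-\theta)e^{\lambda t}$ for all $t$, with some $\lambda>0$. Thus $\mathbb EZ_-=\int_{-\infty}^0\Phi\le1/\lambda$, whereas

$$\mathbb EZ_+\ge\int_0^\infty\big(1-(1-\theta)e^{\lambda t}\big)_+\,dt=\frac{-\ln(1-\theta)-\theta}{\lambda}\ge\frac{\theta^2}{2\lambda}.$$

**Step 3 (parallel case).** Let $u=h-g$, and suppose that $u=\kappa h+b$ for constants $\kappa$ and $b$. Since $\{u\ge0\}$ has positive measure on both sides of $\{h=0\}$, we have $b\ge0$ and $u\ne h$.

If $\kappa\ge1$, then $g<0$ almost everywhere on $H$, contradicting $\mu(H\setminus G)\le\alpha/5000$. Hence $\kappa<1$, so $G\subseteq H$ and the lemma holds.

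**Step 4 (general case).** Otherwise, the pair $(h,u)$ has a log-concave density $f$ on $\mathbb R^2$. For $s\in[0,1]$, define

$$h_s=h-su,\qquad N(s)=\mu(0\le h<su),\qquad P(s)=\mu(su\le h<0).$$

Then $N(1)=\mu(H\setminus G)$ and $P(1)=\mu(G\setminus H)$. A change of variables gives

$$N(s)=\int_0^s\!\!\int v_+f(s'v,v)\,dv\,ds',\qquad P(s)=\int_0^s\!\!\int v_-f(s'v,v)\,dv\,ds'. \tag{6}$$

Both functions are continuous and nondecreasing. Let $s^*$ be the largest $s\in[0,1]$ with $P(s)\le\alpha/5$. For $s\le s^*$,

$$\mu(u\ge0\mid h_s\ge0)\ge\frac{\alpha/4-N(s)}{\alpha-N(s)+P(s)}\ge\frac15,$$

$$\mu(u\ge0\mid h_s<0)\ge\frac{(1-\alpha)/4+N(s)}{1-\alpha+N(s)-P(s)}\ge\frac14.$$

By (F1), the functions

$$F(t)=\int_{\mathbb R}f(t+sv,v)\,dv,\qquad \psi(t)=\int_0^\infty f(t+sv,v)\,dv$$

are log-concave. Here $F$ is the density of $h_s$, and $\psi$ is the part of it contributed by $\{u\ge0\}$. Step 1 therefore gives $\psi(0)\ge F(0)/20$.

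Applying Step 2 to the density $v\mapsto f(sv,v)/F(0)$, we obtain

$$\int v_-f(sv,v)\,dv\le800\int v_+f(sv,v)\,dv.$$

By Eq. (6), $P(s^*)\le800N(s^*)<\alpha/5$. Continuity now forces $s^*=1$, which proves the lemma. □

### A.3. Proof of Lemma 3

Put $q=1-\alpha$. For nonconstant $u$, its density under $\mu_-$ is at most $1/(q\sigma(u))$ by (F2). A density bounded by $M$ has variance at least $1/(12M^2)$. The same argument applies to $\mu_+$. Together with the law of total variance, this gives

$$\sigma_-(u)\ge\frac{q\,\sigma(u)}{\sqrt{12}},\qquad \sigma_+(u)\ge\frac{\alpha\,\sigma(u)}{\sqrt{12}},\qquad \alpha\,\sigma_+(u)\le\sigma(u). \tag{7}$$

(i) Let $\Delta=\mathbb E_+h-\mathbb E_-h>0$. A nonnegative variable with density at most $1/s$ has mean at least $s/2$. Hence $\sigma_\pm(h)\le2\Delta$, and

$$\sigma(h)^2\le4\Delta^2+\alpha q\Delta^2\le9\Delta^2.$$

Since $\mathbb E_+h-\mathbb E_Xh=q\Delta$, Eq. (5) yields $h(a)-h(m)\ge(q-5r)\Delta>0$.

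(ii) If $u(a)\ge0$, then $\mathbb E_+u\ge-\sigma_+(u)/100$, and (F2) applies.

(iii) The claim is trivial for constant $u$. Otherwise, let $t=u(a)=u(m)$. By Eqs. (5) and (7), we have $\mathbb E_+u\ge t-0.01\,\sigma_+(u)$ and

$$\mathbb E_-u=\frac{\mathbb E_Xu-\alpha\mathbb E_+u}{q}\ge t-\frac{2r\sigma(u)}q\ge t-0.07\,\sigma_-(u).$$

Thus $\mathbb E_\pm u\ge-\sigma_\pm(u)/10$, and (F2) applies again. □

### A.4. Proof of Lemma 4

Choose affine coordinates $(t,z)\in\mathbb R\times\mathbb R^{d-1}$ with $m=(0,0)$ and $a=(1,0)$. The equality constraint says that $g$ is $t$ plus an affine function of $z$. Almost surely, no $d+1$ samples lie on a hyperplane, and any $d$ of the points $0,z_1,\dots,z_n$ are affinely independent.

For a set $I$ of $d$ indices, let $g_I$ be the unique such function that vanishes at $x_i$ for all $i\in I$. Call $I$ *central* if $0=\sum_{i\in I}\lambda_iz_i$ for convex weights $\lambda_i$. These weights are then all positive.

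Suppose that $I$ is central and $g_I$ is feasible. For every feasible $g$,

$$g(m)-g_I(m)=\sum_{i\in I}\lambda_ig(x_i)\ge0,$$

with equality only if $g=g_I$. So $g_I$ is the unique solution, and at most one such $I$ exists.

Conversely, at any solution, linear programming duality expresses $0$ as a convex combination of the $z_i$ with active constraints. By general position, exactly $d$ constraints are active. Every solution therefore has the above form.

Let $V=Q(g_I<0)$ for $I=\{1,\dots,d\}$, and let $\chi$ indicate that this $I$ is central. Uniqueness for the first $j=\lfloor n/2\rfloor$ samples gives $\binom jd\mathbb E[\chi(1-V)^{j-d}]\le1$. The probability in the lemma is therefore

$$\binom nd\mathbb E\big[\chi\,\mathbf 1_{V>\varepsilon}(1-V)^{n-d}\big]\le\frac{\binom nd}{\binom jd}(1-\varepsilon)^{n-j}\le3^de^{-\varepsilon n/2},$$

where the last step uses $j\ge2d$. □

### A.5. Proof of Theorem 5

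Here $\alpha=\pi$, and the positive class has distribution $\mu_+$. By (F1)–(F3), applied after whitening $\mu_+$ and $\mu$, Eq. (5) holds with probability at least $1-\delta/3$. Fix such $a$ and $m$. They are distinct by Lemma 3(i).

By Lemma 3(ii) and (F4), with probability at least $1-\delta/6$, every closed halfspace containing $a$ contains some $x_i$. Applying this to $\{g\le g(a)\}$ shows that every feasible $g$ has $g(a)\ge0$. The linear program is thus bounded below by $-1$. It is also feasible, so it has a solution $\widehat g$.

By Lemma 4, except with probability $\delta/6$, the solution is unique and

$$\mu_+(\widehat g<0)\le3k/n\le1/5000.$$

Using Lemma 3(i), scale $h$ so that $h(a)-h(m)=1$. Then $h$ is feasible, so $u=h-\widehat g$ satisfies $u(a)=u(m)\ge0$. Lemma 3(iii) and Lemma 2 give

$$J_{0\text{-}1}(\widehat g)\le801\,\pi\,\mu_+(\widehat g<0)\le2403\,\pi k/n.$$

The unlabeled data entered only through Eq. (5), which the true mean also satisfies. □

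### A.6. Proof of Lemma 6

Let $L=\ln(1/\rho)\ge1$, and note that $k\le n\rho$. The number $M$ of samples outside $H$ satisfies $\mathbb Ee^M\le e^{2n\rho/\pi}$. Hence $M\le3n\rho/\pi$, except with probability $e^{-k}$.

Fix $u$ with $\|u\|=1$, and let $Y_i=(|u(x_i)|-L)_+$. The density of the positive class is at most $p/\pi$, so (F2) gives $\Pr(Y_i>t)\le e^{1-t}\rho/\pi$. Thus $\mathbb Ee^{Y_i/2}\le1+e\rho/\pi$, and

$$\sum_iY_i\le2en\rho/\pi+6k\le12n\rho/\pi,$$

except with probability $e^{-3k}$.

Take a union bound over a $\frac12$-net of $\{\|u\|=1\}$ with at most $5^{d+1}\le e^{2k}$ points. Except with total probability $2e^{-k}\le\delta/3$, every point of the net satisfies

$$\sum_{i:\,x_i\notin H}|u(x_i)|\le LM+\sum_iY_i\le15n\rho L/\pi.$$

The left side is a seminorm in $u$, so its supremum on the unit sphere is at most twice its maximum on the net. □

### A.7. Proof of Theorem 7

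All constants in this proof may depend on $\beta$. Let $Q$ be the distribution of the positive class, and put $\eta(x)=p(y=1|x)$ and $\rho_0=\rho_++\rho_-$. Then $\mathbb E_X|\eta-\mathbf 1_H|=\rho_0$. Hence $|\pi-\alpha|\le\rho_0$, and $\pi\ge\beta/2$ for small $c$.

**Accuracy of the means:** If $\mathbb E_Xu=0$ and $\sigma(u)=1$, the Cauchy–Schwarz inequality gives

$$\pi|\mathbb E_1u-\mathbb E_+u|=\big|\mathbb E_X[(\eta-\mathbf 1_H)u]-(\pi-\alpha)\mathbb E_+u\big|\le\sqrt{\rho_0}+\rho_0/\sqrt\alpha.$$

Since $Q\le\mu/\pi$, such a $u$ has bounded subexponential norm under $Q$. By (F3) and Eq. (7), Eq. (5) holds with probability at least $1-\delta/3$, provided that $c$ is small and $C$ is large. We work on this event, the two events of (F4), and the event of Lemma 6. Their intersection has probability at least $1-\delta$.

**Existence:** By Lemma 3(ii), a closed halfspace containing $a$ has $Q$-measure at least $(\alpha/4-\rho_-)/\pi\ge1/5$. By (F4), it contains at least $n/8$ samples. For $\nu\le1/8$, the objective is therefore at least

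$$g(a)-1+\frac{g(a)_-}{8\nu}\ge-1.$$

So the linear program has a solution. Let $\widehat g$ be any solution, and put $G=\{\widehat g\ge0\}$.

**False negatives:** At most $\nu n$ samples have $\widehat g(x_i)<0$. By (F4) and the lower bound on $\nu$, we get $Q(\widehat g<0)\le3\nu$. Consequently,

$$\mu(H\setminus G)\le3\nu+\rho_-\le\alpha/5000.$$

Under the assumption of part (ii), we also have $\mu(H\setminus G)\le3\nu/\eta_0$.

**False positives:** Scale $h$ so that $h(a)-h(m)=1$. Put $u=h-\widehat g$ and $t=u(a)=u(m)$. Since $\ell_\nu(h)$ vanishes on $H$, the optimality of $\widehat g$ and Lemma 6 give

$$-t\le\frac1n\sum_i\big[\ell_\nu(h(x_i))-\ell_\nu(\widehat g(x_i))\big]\le\frac1{\nu n}\sum_{i:\,x_i\notin H}|u(x_i)|\le\frac{\beta}{250}\|u\|$$

for large $C$. Eq. (5) implies $\|u\|\le|t|+1.01\,\sigma(u)$. Combining these bounds with Eq. (7) yields

$$t\ge-\beta\sigma(u)/125\ge-0.03\min\{\sigma_+(u),\sigma_-(u)\}.$$

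Lemma 3(iii) and Lemma 2 now give $\mu(G\triangle H)\le801\,\mu(H\setminus G)$, which proves (ii). Part (i) follows from $J_{0\text{-}1}(\widehat g)\le\rho_0+\mu(G\triangle H)$ and $\rho_+\le\nu$. □

### A.8. Proof of Theorem 8

Write the positive class as $H_v=\{v^\top x\ge\tau\}$, where $v$ is uniform on the unit sphere and $\tau\ge0$ is determined by $\pi$. Put $\omega=e^{-\tau^2/2}$. The usual Gaussian tail bounds give $\pi\le\omega/(1+\tau)$. The unlabeled data and the learner's randomness are independent of $v$ and of the positive samples, so we condition on them.

Let $D(\phi)=\mu(H_v\triangle H_{v'})$ for unit vectors at angle $\phi$. The derivative of a bivariate normal orthant probability with respect to the correlation equals the density at the corner (Plackett, 1954). Writing $\varpi=3.14\ldots$ to avoid confusion with the prior, we obtain

$$D(\phi)=\frac\omega\varpi\int_0^\phi\exp\Big(-\frac{\tau^2}2\tan^2\frac s2\Big)\,ds.$$

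Thus $D$ is increasing, and

$$D(\phi)>\omega\phi/6\qquad\text{for }0<\phi\le1/(1+\tau). \tag{8}$$

**Part (i):** The positive sample mean is $M=Sv+Z/\sqrt n$. Here $Z$ is standard Gaussian on $v^\perp$, and $S>0$ is independent of $Z$, with $\mathbb ES\le1+\tau$. Let $\phi$ be the angle between $v$ and $M$.

By Markov's inequality, $S\le2(1+\tau)$ with probability at least $\frac12$. By the Paley–Zygmund inequality, $\|Z\|^2\ge(d-1)/2\ge d/4$ with probability at least $\frac1{12}$. When both events occur,

$$\tan\phi\ge\frac{\sqrt{d/n}}{4(1+\tau)},\qquad\text{so}\qquad \phi\ge\frac{\sqrt{d/n}}{5(1+\tau)}.$$

Eq. (8) then gives $D(\phi)\ge\frac\pi{30}\sqrt{d/n}$.

The density of $M$ given $v$ depends only on $\|M\|$ and $v^\top M$. Hence, if $v'$ is the reflection of $v$ about the line spanned by $M$, the pairs $(v,M)$ and $(v',M)$ have the same distribution. The errors of any classifier against $H_v$ and $H_{v'}$ sum to at least $D(2\phi)\ge D(\phi)$. The expected error is therefore at least

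$$\frac12\cdot\frac1{24}\cdot\frac\pi{30}\sqrt{d/n}.$$

**Part (ii):** Put $j=d-1$, $\varepsilon=\pi j/(240n)$ and $\phi_0=\pi j/(20\omega n)$. Note that $\phi_0\le1/(1+\tau)$. By Eq. (8), the vectors $v$ against which a fixed classifier has error at most $\varepsilon$ lie in a spherical cap of angular radius $\phi_0$. Such a cap has uniform measure at most $\phi_0^j$.

Given $v$, the sample has density $\pi^{-n}\prod_i\mathbf 1[x_i\in H_v]$ with respect to $\mu^{\otimes n}$. Integrating first over $v$ gives

$$\Pr(\text{error}\le\varepsilon)\le\phi_0^j\,\pi^{-n}\mu^{\otimes n}(\mathcal E), \tag{9}$$

where $\mathcal E$ is the event that some $H_v$ contains all $n$ points.

To bound $\mu^{\otimes n}(\mathcal E)$, let the $x_i$ be independent standard Gaussians. On $\mathcal E$, choose a consistent $v$ with the largest first coordinate, and let $I$ index the points on the boundary of $H_v$. Almost surely $|I|\le j$. The vector $v$ is a local maximizer of the first coordinate on

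$$\{v:\ \|v\|=1,\ v^\top x_i=\tau\text{ for all }i\in I\}.$$

Almost surely there are at most two such maximizers, and they depend only on the points indexed by $I$. For each of them, the remaining points all lie in $H_v$ with probability $\pi^{n-|I|}$.

For $l=|I|\ge1$, the displayed set is nonempty only if the affine hull of these $l$ points is at distance at least $\tau$ from the origin. Their mean is independent of their differences, so the squared distance is distributed as $\chi^2_{j-l+2}/l$.

Let $s=(1+\tau)^{-2}$. For all real $t$, we have $\Pr(\chi_2^2\ge t)\le e^{-(1-s)t/2}$. Conditioning on the other $j-l$ degrees of freedom yields

$$\Pr(\chi^2_{j-l+2}\ge l\tau^2)\le e^{-(1-s)l\tau^2/2}\,s^{-(j-l)/2}\le e^{j/2}\omega^l(1+\tau)^{j-l}\le e^{j/2}\omega^j\pi^{l-j}.$$

For $l=0$, the last expression is at least $1$. Summing over $I$, we obtain

$$\mu^{\otimes n}(\mathcal E)\le2e^{j/2}\omega^j\pi^{n-j}\sum_{l=0}^j\binom nl\le2\pi^n\Big(\frac{e^{3/2}\omega n}{\pi j}\Big)^j.$$

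Substituting into Eq. (9) gives $\Pr(\text{error}\le\varepsilon)\le2(e^{3/2}/20)^j<\frac12$. □
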